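\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{A sharp threshold for saddle point avoidance by the
contractive difference-of-convex algorithm at small tolerances}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The contractive difference-of-convex algorithm (cDCA) of He, Dong and Rassias
solves each subproblem of the linearized proximal method (LPM) by Picard
iteration, and stops when the inner step is at most $\delta$ times the previous
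outer step. A smooth strict saddle point has a local basin of measure zero under
LPM, so one may expect the same of cDCA for small $\delta$. We determine how far
this is true when the inner loop starts at the current iterate. Let $\D$ be the
product of the unstable eigenvalues of LPM at a smooth saddle point satisfying a
generic regularity condition. If $\D\ge2$, the local basin under cDCA has
measure zero for all sufficiently small $\delta$. For every value of $\D$ in
$(1,2)$, we construct one fixed problem whose saddle point attracts an open set
of initial points for arbitrarily small values of $\delta$. Attracting saddle
points of every Morse index from $1$ to $n-1$ exist in $\R^n$. All these traps
disappear if the number of inner iterations is never allowed to decrease.
\end{abstract}

\section{Introduction}

Difference-of-convex (DC) programs are a standard model for sparse recovery
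with nonconvex penalties. We consider
\begin{equation}\label{DC}
\min_{x\in\R^n}F(x):=f(x)+g(x)-h(x).
\end{equation}
Here $f$ and $h$ are finite convex functions, $\nabla f$ is $L$-Lipschitz
continuous, $g$ is proper, convex and lower semi-continuous, and $F$ is
level-bounded.

For $\lambda>0$ and $\eta^k\in\partial h(x^k)$, the linearized proximal method
(LPM) of Sun et al.\ \cite{Sun} takes as $x^{k+1}$ the minimizer of
$f+g-\langle\eta^k,\cdot\rangle+\frac\lambda2\|\cdot-x^k\|^2$. He, Dong and
Rassias \cite{HDR} observed that this point is the fixed point of a contraction.
Their contractive DC algorithm (cDCA) sets $\mu=2/(2\lambda+L)$, computes
\begin{equation}\label{inner}
x^{k+1}_m={\rm Prox}_{\mu g}\big[(1-\mu\lambda)x^{k+1}_{m-1}
-\mu\nabla f(x^{k+1}_{m-1})+\mu\lambda x^k+\mu\eta^k\big],
\end{equation}
and accepts $x^{k+1}=x^{k+1}_{m_k}$, where the \emph{count} $m_k$ is the least
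$m\ge1$ with
\begin{equation}\label{test}
\|x^{k+1}_m-x^{k+1}_{m-1}\|\le\delta\|x^k-x^{k-1}\|.
\end{equation}
For $0<\delta<2\lambda/L$ they proved that all cluster points are critical. They
also proved convergence of the whole sequence under a Kurdyka--\L ojasiewicz
assumption and Lipschitz continuity of $\nabla h$. These results allow any
starting point for the inner loop. \emph{Throughout this paper we take
$x^{k+1}_0=x^k$}, and we switch off the outer stopping test.

Can ``critical'' be improved to ``second-order critical for almost every initial
point''? Such an improvement is known for many first-order methods \cite{Lee},
for a gradient-type method on smooth DC functions \cite{KW}, and for proximal
methods at active strict saddles \cite{DD}. Mu\c{s}at and Boumal extended it to
non-constant step sizes \cite{MB2} and to a stabilized backtracking line search
\cite{MB1}. They point out that iteration maps selected according to the current
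state lie outside the stable manifold theory. Known failures of avoidance involve
a map that collapses a set of positive measure (\cite{SM},
\cite[Remark 6]{MB1}) or a nonsmooth limit point \cite{Li,Sparse}. Neither
obstruction is present at the points studied here. Moreover, cDCA approximates
LPM as closely as we wish when $\delta$ is small.

Nevertheless the answer is negative, and the failure has an exact limit. Consider
a critical point near which $f,h$ are $C^2$ and $g$ is affine. Let $\D$ be the
product of those eigenvalues of the Jacobian of LPM that exceed $1$. The generic
condition called regularity is stated in Definition \ref{def1}. For all
$L,\lambda>0$ and $n\ge2$ we prove the following.
\begin{itemize}
\item For every $\D\in(1,2)$ there is a fixed problem with a regular saddle point
that attracts an open set of initial points, for all $\delta$ in a sequence of
intervals tending to $0$. There are also such points of every Morse index
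$1,\dots,n-1$ (Theorem \ref{lower}).
\item A regular point with $\D\ge2$ has a local basin of measure zero for all
sufficiently small $\delta$ (Theorem \ref{upper}).
\end{itemize}
Thus at regular points the best second-order guarantee as $\delta\to0$ is
\[
\lambda_{\min}(\nabla^2F)>-(L+\lambda),
\]
whereas LPM gives $\lambda_{\min}(\nabla^2F)\ge0$. We also show that, if
$\lambda\le L/6$, every $\delta\in(0,2\lambda/L)$ admits a planar problem with
an attracting saddle point (Theorem \ref{plane}). Nondecreasing counts remove
all these traps (Theorem \ref{repair}).

The reason for the number $2$ is that rule \eqref{test} acts as a feedback
controller, which for small $\delta$ transmits asymptotically at most one bit per
outer iteration. Comparing a bit rate with volume expansion is the idea of the
data-rate theorem in control theory \cite{NE,TM}. Our examples use the
$\ell^1$ stability criterion for one-bit sigma-delta quantizers (see
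\cite{Gun}), and Theorem \ref{repair} follows the stabilization idea of
\cite{MB1}. The new steps are the one-bit bound for \eqref{test} (Lemma
\ref{slow}) and the realization of such quantizers by cDCA (Lemma \ref{real}).

Section 2 collects definitions and tools. Section 3 constructs the attracting
saddle points, and Section 4 proves the avoidance results. Section 5 places the
examples in two familiar problem classes, and Section 6 lists what remains open.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the
coordinate vectors, and
\[
\Delta^k=x^k-x^{k-1},\qquad q=1-\mu\lambda=\frac{L}{2\lambda+L}.
\]
A null set is a set of Lebesgue measure zero. Where $h$ is differentiable,
$\Phi_m(x)$ denotes the result of $m$ steps \eqref{inner} with
$x^{k+1}_0=x^k=x$. By \cite[Lemma 3.1]{HDR}, the map iterated in \eqref{inner} is
a $q$-contraction. Hence
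\begin{equation}\label{contr}
\|\Phi_{m+1}(x)-\Phi_m(x)\|\le q\|\Phi_m(x)-\Phi_{m-1}(x)\|.
\end{equation}
As in \cite{HDR}, $x^{-1}\ne x^0$. If $x^{k+1}=x^k$, then $x^k$ is critical, and
we keep the sequence constant from then on.

A point $\hat x$ is a \emph{smooth critical point} if, near $\hat x$, the
functions $f,h$ are $C^2$ and $g$ is finite and affine, and
$\nabla F(\hat x)=0$. At such a point we put
\begin{gather*}
A=\nabla^2f(\hat x),\quad B=\nabla^2h(\hat x),\quad H=A-B,\quad M=A+\lambda I,\\
Q=I-\mu M,\qquad G=(B+\lambda I)M^{-1}=I-HM^{-1},\\
S_m=I+Q+\dots+Q^{m-1},\qquad J_m=I-\mu HS_m=G-(G-I)Q^m.
\end{gather*}
Then $\|Q\|\le q$ and $\frac{1-q}{1+q}I\preceq S_m\preceq\frac1{1-q}I$. The
Jacobian of LPM at $\hat x$ is $G^T$. The matrix $G$ is self-adjoint and positive
definite for the inner product $\langle y,y'\rangle_*=y^TM^{-1}y'$. We call its
eigenvalues $\nu_1,\dots,\nu_n$ the \emph{multipliers}. The number of multipliers
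above $1$ is the Morse index, that is, the number of negative eigenvalues of $H$.

\begin{definition}\label{def1}\rm
The \emph{expansion} of a smooth critical point is
$\D=\prod_i\max\{1,\nu_i\}$. The point is \emph{regular} if $H$, $Q$ and all
$J_m$, $m\ge1$, are invertible.
\end{definition}

For given $L,\lambda$, regularity fails only on countably many proper algebraic
sets of pairs $(A,B)$.

\begin{definition}\rm
Fix $\delta>0$. A point $\hat x$ is a \emph{trap} if for every neighborhood $U$
of $\hat x$ there are a nonempty open set $V\subset U$ and a point $x^{-1}$ such
that, for all $x^0\in V$, the iterates stay in $U$ and converge to $\hat x$. It is
\emph{avoided} if, for some neighborhood $U$, the set of $x^0$ for which this
happens with at least one $x^{-1}$ is null.
\end{definition}

\begin{lemma}\label{lin}
Let $\hat x$ be a smooth critical point and $y=y(x)=-\mu\nabla F(x)$. As
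$x\to\hat x$, uniformly in $m\ge1$,
\begin{align*}
\Phi_m(x)-\Phi_{m-1}(x)&=Q^{m-1}y+o(\|y\|),&\Phi_m(x)-x&=S_my+o(\|y\|),\\
y(\Phi_m(x))&=J_my+o(\|y\|),&D\Phi_m(x)&=J_m^T+o(1).
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{contr}, $\Phi_m(x)\to\hat x$ uniformly in $m$. So the proximal mapping
is evaluated only near $\hat x+\mu\nabla g(\hat x)$, where it is a translation.
Hence $\Phi_1(x)-x=y$. Each later inner step is the preceding one multiplied by a
matrix $Q+o(1)$ of norm at most $q$. The error in the first formula is therefore
at most $(m-1)q^{m-2}o(\|y\|)$. Summation gives the second formula, and the mean
value theorem gives the third. Finally,
$D\Phi_m=(Q+o(1))D\Phi_{m-1}+\mu(B+\lambda I)+o(1)$ and $\|Q\|<1$. Thus
$D\Phi_m=Q^m+\mu S_m(B+\lambda I)+o(1)=J_m^T+o(1)$.
\end{proof}

We write $y^k=y(x^k)$. Near $\hat x$ we have
$\|\Delta^{k+1}\|\le\|y^k\|/(1-q)$, and if $H$ is invertible then $y$ is a local
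diffeomorphism. So to prove that a nondegenerate point is a trap, it suffices to
prove geometric decay of $\|y^k\|/\|y^0\|$ for as long as the iterates remain in
a small neighborhood.

\begin{lemma}[Center-stable manifold theorem; see {\cite[Theorem 5]{MB1}}]
\label{csm}
Let $\Phi$ be $C^1$ near a fixed point $\hat x$, and let $D\Phi(\hat x)$ have an
eigenvalue of modulus above $1$. Then, for some neighborhood $U$ of $\hat x$, the
points whose orbits stay in $U$ form a null set.
\end{lemma}

The next three lemmas are variants of classical facts: Poincar\'e's theorem on
difference equations, the volume lemma of Bowen and Ruelle \cite{BR}, and the
sigma-delta stability criterion. We prove the versions that we need.

\begin{lemma}\label{poin}
Let $G$ be self-adjoint and positive definite for some inner product. There is
$C$ with the following property for all small $\varepsilon>0$. If $y^k\neq0$ and
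$\|y^{k+1}-Gy^k\|\le\varepsilon\|y^k\|$ for all $k$, then some eigenvalue $\rho$
of $G$ satisfies $\|y^{k+1}-\rho y^k\|\le C\varepsilon\|y^k\|$ for all large $k$.
\end{lemma}

\begin{proof}
Use the norm of that inner product. Let $\rho_1>\dots>\rho_l$ be the distinct
eigenvalues and fix $i<l$. Let $a_k$ and $b_k$ be the norms of the components of
$y^k$ belonging to $\rho_1,\dots,\rho_i$ and to $\rho_{i+1},\dots,\rho_l$. Then
$\tau_k=a_k/(a_k+b_k)$ satisfies
\[
\tau_{k+1}\ge\psi(\tau_k)-C_1\varepsilon,\qquad
\psi(\tau)=\frac{\rho_i\tau}{\rho_i\tau+\rho_{i+1}(1-\tau)}.
\]
The function $\psi$ is increasing, and
$\psi(\tau)-\tau\ge(1-\rho_{i+1}/\rho_i)\tau(1-\tau)$. For a suitable $C_2$, we
get $\psi(\tau)-C_1\varepsilon\ge\tau+\varepsilon$ on
$[C_2\varepsilon,1-C_2\varepsilon]$. Hence either $\tau_k<C_2\varepsilon$ for all
$k$, or $\tau_k\ge1-C_2\varepsilon$ for all large $k$. Take the least $i$ for
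which the second case occurs, and $i=l$ if there is none. The component of $y^k$
outside the eigenspace of $\rho_i$ is then eventually $O(\varepsilon\|y^k\|)$.
\end{proof}

\begin{lemma}\label{vol}
Let $R$ be self-adjoint and positive definite for some inner product. Let $\D>1$
be the product of its eigenvalues above $1$, and let $0<\D'<\D$. There is
$\varepsilon>0$ with the following property. Let $U$ be an open ball about
$\hat x$, let $\Psi_1,\dots,\Psi_k:U\to\R^n$ be $C^1$ with
$\|D\Psi_i-R\|\le\varepsilon$, and let $0<\varrho\le1$. Let $W$ be the set of
$x\in U$ whose successive images under these maps lie in $U$, the last one at
distance less than $\varrho$ from $\hat x$. Then
${\rm vol}(W)\le C\varrho(\D')^{-k}$, where $C$ depends only on $R$ and $U$.
\end{lemma}

\begin{proof}
Use the norm $|\cdot|$ of that inner product. Let $\Pi$ be the orthogonal
projection onto the sum $E$ of the eigenspaces with eigenvalues above $1$. For
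small $\varepsilon$, every matrix $J$ within $\varepsilon$ of $R$ maps the cone
$\{z\ne0:|z-\Pi z|\le|\Pi z|\}$ into itself. Also, if $\Gamma:E\to E^\perp$ has
norm at most $1$, then $\Pi J(I+\Gamma)=R|_E+O(\varepsilon)$ has determinant at
least $\D'$.

Consider $\Pi\circ\Psi_k\circ\dots\circ\Psi_1$ on a slice $W\cap(x+E)$. Since $U$
is convex, the difference of two distinct orbits from this slice stays in the
cone. So the map is injective. The successive images of $E$ under the derivatives
are graphs of maps $\Gamma$ as above. So its Jacobian determinant is at least
$(\D')^k$. Its image has volume $O(\varrho^{\dim E})=O(\varrho)$. The change of
variables formula and Fubini's theorem finish the proof.
\end{proof}

\begin{lemma}\label{relay}
Let $\Lambda\in\R^{p\times p}$, $b,\kappa\in\R^p$ and $K=\Lambda-b\kappa^T$.
Suppose that
\begin{equation}\label{gain}
K\text{ has spectral radius below }1,\qquad\sum_{j\ge0}|\kappa^TK^jb|<2.
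\end{equation}
Then there are $\sigma>0$ and a bounded neighborhood $\Omega$ of $0$ such that
\[
\zeta\in\Omega,\quad u\in\{-1,1\},\quad u\kappa^T\zeta\ge-\sigma,\quad
\|r\|\le\sigma\quad\Longrightarrow\quad\Lambda\zeta-ub+r\in\Omega.
\]
\end{lemma}

\begin{proof}
Let $\Omega$ consist of all sums $\sum_{j\ge0}K^j(a_jb+r_j)$ with
$|a_j|\le1+\sigma$ and $\|r_j\|\le\sigma$. For small $\sigma$ we have
$|\kappa^T\zeta|\le2$ on $\Omega$. If $-\sigma\le u\kappa^T\zeta\le2$, then
$a=\kappa^T\zeta-u$ satisfies $|a|\le1+\sigma$. Hence
$\Lambda\zeta-ub+r=K\zeta+ab+r\in\Omega$.
\end{proof}

\section{Saddle points that trap the algorithm}

In this section we construct pairs $(A,B)$ such that \emph{every} smooth critical
point with these Hessians is a trap. Section 5 gives problems \eqref{DC} that
have such points.

\subsection{Motivation}

In a direction of curvature $L$, the matrix $Q$ has the eigenvalue $-q$. An odd
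count therefore overshoots the LPM step in this direction, and an even count
falls short of it. When $A$ and $B$ do not commute, this can give the matrices
$J_m$ different stable directions. Each $J_m$ pushes the gradient away from its
own stable direction, but switching can keep the gradient between two of them. We
first show this with the counts $3$ and $4$. Put
\[
\pi_m=\frac{1-(-q)^m}{1+q},\qquad
\vartheta=\max\Big\{q,\frac{\pi_4}{\pi_3}\Big\}<1,\qquad
\delta_*=q^2\sqrt{1-\vartheta^2}.
\]

\begin{theorem}\label{plane}
For every $\delta\in(0,\delta_*)$ there are positive definite $2\times2$ matrices
$A,B$ with $\|A\|=L$ and $\det(A-B)<0$ such that every smooth critical point with
these Hessians is a trap. The same open set of points $x^0$ works for all
$x^{-1}\ne x^0$. If $\lambda\le L/6$, then $\delta_*>2\lambda/L$.
\end{theorem}

\begin{proof}
Take $A=\diag(L,L/2)$. Then $Q=\diag(-q,0)$ and $S_m=\diag(\pi_m,1)$, with
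$0<\pi_m\le1$. Let $r=\delta/q^2$, so that $\sqrt{1-r^2}>\vartheta$. If $s_-$ is
slightly below $r$ and $s_+$ is slightly above $r/\sqrt{1-r^2}$, then
\begin{equation}\label{walls}
\begin{gathered}
\max\{q^2s_-,\,q^3s_+\}<\delta,\qquad
\min\{qs_-,\,q^2s_+\}>\delta\sqrt{1+s_+^2},\\
\pi_4s_+<\pi_3s_-.
\end{gathered}
\end{equation}
Choose $c\in(\pi_4s_+,\pi_3s_-)$ and put
$\psi_m(s)=(1+cs)(\pi_ms-c)+\alpha s$. Fix $\alpha>0$ so small that
$\psi_4(s_+)<0<\psi_3(s_-)$. For small $\varepsilon>0$ define
\[
w=(1,-c)^T,\qquad N=ww^T-\alpha e_2e_2^T,\qquad B=A+\frac\varepsilon\mu N.
\]
Then $B\succ0$, $\det N=-\alpha<0$ and $J_m=I+\varepsilon NS_m$. We work in a
neighborhood where the remainders $o(\|y\|)$ of Lemma \ref{lin} are at most
$\varepsilon^2\|y\|$.

We claim that $y^k$ stays in the cone where $y_2>0$ and
$y_1/y_2\in[s_-,s_+]$. While it does, the slope $s_k=y^k_1/y^k_2$ satisfies
\begin{equation}\label{slope}
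s_{k+1}=s_k+\varepsilon\psi_{m_k}(s_k)+O(\varepsilon^2).
\end{equation}
For $k\ge1$ we have $y^k=y^{k-1}+O(\varepsilon\|y^{k-1}\|)$. So, whatever
$m_{k-1}$ is,
\[
1-O(\varepsilon)\le\|\Delta^k\|/y_2^k\le\sqrt{1+s_k^2}+O(\varepsilon).
\]
For $j\ge2$, the $j$th inner step has length
$(q^{j-1}s_k+O(\varepsilon^2))y^k_2$. By \eqref{walls} and \eqref{contr}, there
is $\sigma\in(0,(s_+-s_-)/2)$ such that the following holds for all small
$\varepsilon$ and all $k\ge1$. If $s_k\le s_-+\sigma$, then $m_k=3$ and
$s_{k+1}>s_k$. If $s_k\ge s_+-\sigma$, then $m_k=4$ and $s_{k+1}<s_k$. Each
change of slope is $O(\varepsilon)$, and hence less than $\sigma$. This proves
the claim when $y^0_2>0$ and $s_0\in(s_-+\sigma,s_+-\sigma)$, for any $m_0$.

The functional $\ell(y)=cy_1+y_2$ is comparable to $y_2$ and to $\|y\|$ on the
cone. Since $\ell(w)=0$,
\[
\ell(y^{k+1})=\ell(y^k)-\big(\varepsilon\alpha+O(\varepsilon^2)\big)y^k_2.
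\]
Thus $y^k$ decays geometrically, and the point is a trap.

Finally, $\lambda\le L/6$ means $q\ge3/4$. Then $\pi_4/\pi_3<1-q^4<q$, so
$\vartheta=q$. The inequality $\delta_*>2\lambda/L=(1-q)/q$ becomes
$q^6(1+q)>1-q$, which holds for $q\ge3/4$.
\end{proof}

\subsection{Construction for small tolerances}

In Theorem \ref{plane} the problem depends on $\delta$, and its negative
curvature is weak. We now remove both features. The next lemma shows that, on one
fixed problem, cDCA can run the quantizer of Lemma \ref{relay} in an arbitrarily
thin cone around a stable direction of LPM.

\begin{lemma}\label{real}
Let $1\le p<n$, $\max\{\frac12,1-q\}<\rho<1$ and $\nu_1,\dots,\nu_p>1$. Put
$\Lambda_i=\nu_i/\rho$, $\Lambda=\diag(\Lambda_i)$ and $b_i=\Lambda_i-1$. Suppose
that \eqref{gain} holds for a vector $\kappa$ with nonzero entries, where
$\kappa>0$ if $p=1$. Then there are $n\times n$ matrices $A\succeq0$ and
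$B\succ0$ with $\|A\|=L$, and nonempty open intervals
$I_m\subset(0,\infty)$ with $\sup I_m\to0$, for which the following holds. Every
smooth critical point with these Hessians is regular, its multipliers above $1$
are $\nu_1,\dots,\nu_p$, and it is a trap for each $\delta\in\bigcup_mI_m$.
\end{lemma}

\begin{proof}
We treat $n=p+1$ in Steps 1--4.

\emph{Step 1: the matrix $A$ and a basis.}
Choose $q_0\in(0,q^2)$ with $\rho(1-q_0)>1-q$. Define the diagonal matrix $A$ by
\[
Q=\diag(-q,\underbrace{q,\dots,q}_{p-1},q_0),\quad\text{that is,}\quad
A=\diag\big(L,0,\dots,0,(q-q_0)/\mu\big).
\]
Let $P={\rm span}(e_1,\dots,e_p)$. For a Euclidean unit vector $c\in P$, put
\[
d=\tfrac12(qc-Qc/q),\qquad\bar d=\tfrac12(qc+Qc/q).
\]
For odd $m$ we then have
\begin{equation}\label{parity}
Q^mc=q^m(\bar d-d),\qquad Q^{m+1}c=q^m(\bar d+d).
\end{equation}
Let $\gamma_i=(\nu_i-1)/(\nu_i-\rho)>0$. We claim that $c$, a $*$-orthonormal
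basis $w_1,\dots,w_p$ of $P$, and $\tau>0$ can be chosen so that
\begin{equation}\label{weights}
\gamma_i\langle c,w_i\rangle\langle d,w_i\rangle_*=\tau\kappa_i,\qquad
i=1,\dots,p.
\end{equation}
For $p=1$ take $c=e_1$. For $p\ge2$ write $\kappa_i/\gamma_i=\alpha_i\beta_i$
with $\alpha,\beta\in\R^p$. The vectors $Mc$ and $d$ never vanish. Their
$*$-angle is $0$ for $c=e_1$ and $\pi$ for $c=e_2$. By continuity, for some $c$
it equals the Euclidean angle between $\alpha$ and $\beta$. In a suitable
$*$-orthonormal basis, the coordinate vectors of $Mc$ and $d$ are then positive
multiples of $\alpha$ and $\beta$. Since
$\langle Mc,w_i\rangle_*=\langle c,w_i\rangle$, this gives \eqref{weights}.

\emph{Step 2: the matrix $B$.}
For small $s>0$ let $v=e_n+sc$. Take the $*$-rotation in the plane of $e_n$ and
$c$ that sends $e_n$ to a positive multiple of $v$. It sends $w_i$ to a vector
$w_i^s=w_i+O(s)$. Define
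\[
Gv=\rho v,\qquad Gw_i^s=\nu_iw_i^s,\qquad B=GM-\lambda I.
\]
Since $G$ is $*$-self-adjoint, $B$ is symmetric. At $s=0$ it is block diagonal.
On $P$ we then have $GM\succ M\succeq\lambda I$, and the last diagonal entry of
$B$ is $(\rho(1-q_0)-(1-q))/\mu>0$. Hence $B\succ0$ for small $s$.

The matrices $Q$ and $H=(I-G)M$ are invertible. Moreover,
\[
H\preceq(1-\rho)M\prec\tfrac12M\prec M(I-Q^j)^{-1}=(\mu S_j)^{-1}.
\]
So every $J_j=((\mu S_j)^{-1}-H)\mu S_j$ is invertible, and the point is regular.

\emph{Step 3: one linearized iteration.}
Let $\Omega$ and $\sigma$ come from Lemma \ref{relay}. Let $m$ be odd and
$t=q^m$. Introduce coordinates $\xi>0$, $\zeta\in\R^p$ on a half-space by
\[
y=\xi(v+stz),\qquad z=\sum_iz_iw_i^s,\qquad
z_i=\gamma_i\big(\langle\bar d,w_i\rangle_*+\langle d,w_i\rangle_*\zeta_i\big).
\]
These are coordinates because $\langle d,w_i\rangle_*\ne0$ by \eqref{weights}.
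Assume $\zeta\in\Omega$. In this step, the constants in $O(\cdot)$ do not depend
on $s$ or $m$, and $o(1)$ tends to $0$ as $m\to\infty$ with $s$ fixed. Both are
uniform in $\zeta$. We write $\mathcal E$ for any term $O(s)+o(1)$.

Let $j\in\{m,m+1\}$. Put $u=-1$ if $j=m$ and $u=1$ if $j=m+1$. By \eqref{parity}
and $q_0<q$,
\[
Q^jy=\xi st\big(\bar d+ud+o(1)\big).
\]
Hence the vector $y'=J_jy$ equals
\[
y'=\xi\Big(\rho v+st\big[Gz-(G-I)(\bar d+ud)+o(1)\big]\Big).
\]
Its coordinates satisfy $\xi'=\xi(\rho+t\mathcal E)$ and
\[
z_i'=\Lambda_iz_i-\frac{\nu_i-1}{\rho}\langle\bar d+ud,w_i\rangle_*+\mathcal E.
\]
Since $(\nu_i-1)/\rho=\gamma_i(\Lambda_i-1)$, this says that
\begin{equation}\label{dyn}
\zeta'=\Lambda\zeta-ub+\mathcal E.
\end{equation}

We now evaluate the next test. The outer step just taken has length
\[
\|S_jy\|=\|(I-Q)^{-1}(y-Q^jy)\|=\xi\|(I-Q)^{-1}v\|(1+t\mathcal E).
\]
Let $l\in\{m-1,m,m+1\}$. The map $Q/q$ is a Euclidean isometry of $P$, and
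$q_0^{l-1}=q^{l-1}st\,o(1)$ because $q_0<q^2$. Therefore
\[
\|Q^{l-1}y'\|=\xi'sq^{l-1}\big(1+t\langle c,z'\rangle+t\,o(1)\big).
\]
By \eqref{weights}, $\langle c,z'\rangle=\theta+\tau\kappa^T\zeta'+\mathcal E$,
where $\theta=\sum_i\gamma_i\langle c,w_i\rangle\langle\bar d,w_i\rangle_*$.
Thus
\begin{equation}\label{sensor}
\frac{\|Q^{l-1}y'\|}{\|S_jy\|}
=q^{l-m}\delta_m\exp\big(t\tau(\kappa^T\zeta'+\mathcal E)\big),\qquad
\delta_m=\frac{\rho sq^{m-1}e^{t\theta}}{\|(I-Q)^{-1}v\|}.
\end{equation}

\emph{Step 4: the trap.}
Fix $s$ so small that, for all large odd $m$, the terms $\mathcal E$ in
\eqref{dyn} and \eqref{sensor} have size at most $\sigma/4$. This fixes $A$ and
$B$. For large odd $m$ define
\[
I_m=\{\delta>0:|\log(\delta/\delta_m)|<t\tau\sigma/2\}.
\]
Fix such an $m$ and $\delta\in I_m$. By Lemma \ref{lin}, in a sufficiently small
neighborhood of $\hat x$, formulas \eqref{dyn} and \eqref{sensor} hold for the
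true iterates and the true step lengths, with errors of size at most $\sigma/2$.
There we also have $0<\xi'\le\frac{1+\rho}2\xi$.

Consider the statement
\begin{equation}\label{inv}
\zeta^k\in\Omega,\qquad m_k\in\{m,m+1\},\qquad u_k\kappa^T\zeta^k\ge-\sigma.
\end{equation}
If it holds at $k$, then $\zeta^{k+1}\in\Omega$ by \eqref{dyn} and Lemma
\ref{relay}. Since $t$ is small, the factor $q^{l-m}$ in \eqref{sensor} makes the
next test fail at $l=m-1$ and succeed at $l=m+1$. By \eqref{contr} it also fails
at smaller $l$, so $m_{k+1}\in\{m,m+1\}$. Success at $l=m$ implies
$\kappa^T\zeta^{k+1}\le\sigma$, and failure implies
$\kappa^T\zeta^{k+1}\ge-\sigma$. Hence \eqref{inv} holds at $k+1$, and $y^k$
decays geometrically.

To start the induction, take $x^0$ with $\zeta^0=0$ and with $\xi$ small. Choose
$x^{-1}$ so that $\delta\|\Delta^0\|$ lies strictly between the lengths of the
$m$th and $(m-1)$th inner steps. With this $x^{-1}$, statement \eqref{inv} holds
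at $k=0$ for all nearby $x^0$. So the point is a trap.

\emph{Step 5: larger $n$.}
Append coordinates on which $Q=q_0I$ and $G=\rho'I$, with $\rho'$ slightly below
$\rho$. Step 2 remains valid, with $\rho'$ in the bound for $H$. Let $y''$ be the
new component of $y$, and add the condition $\|y''\|\le t^2\xi$ to \eqref{inv}.
It is preserved, because $J_j=(\rho'+o(1))I$ on these coordinates and
$\rho'<\rho$. It changes only the terms $o(1)$ in Step 3.
\end{proof}

\begin{theorem}\label{lower}
Let $L,\lambda>0$ and $n\ge2$. In each of the following cases there is a problem
\eqref{DC} with a regular critical point that is a trap for all $\delta$ in a
sequence of open intervals tending to $0$.

\noindent{\rm(i)} The Morse index is $1$, and $\D$ is any prescribed number in
$(1,2)$. Here $A,B\succ0$, and $\lambda_{\min}(H)$ can be made arbitrarily close
to $-(\D-1)(L+\lambda)$.

\noindent{\rm(ii)} The Morse index is any prescribed $p\in\{1,\dots,n-1\}$.
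\end{theorem}

\begin{proof}
By Section 5, it suffices to verify the assumptions of Lemma \ref{real}.

(i) Take $p=1$, $\nu_1=\D$, $\max\{\D/2,1-q\}<\rho<1$ and
$\kappa=\Lambda/(\Lambda-1)$. Then $K=0$, and the sum in \eqref{gain} equals
$\Lambda=\D/\rho<2$. For $p=1$ the matrix $A$ is positive definite. As $s\to0$,
the matrix $H=(I-G)M$ tends to a diagonal matrix whose only negative entry is
$-(\D-1)(L+\lambda)$.

(ii) Choose $a\in(0,1)$ with $2^p(1-a)<1$, and let
$\chi(\omega)=\omega(\omega-a)^{p-1}$. For distinct $\Lambda_i>1$ put
\[
\kappa_i=\frac{\chi(\Lambda_i)}{b_i\prod_{j\ne i}(\Lambda_i-\Lambda_j)}\neq0.
\]
The monic polynomials $\det(\omega I-K)$ and $\chi(\omega)$ agree at the points
$\Lambda_i$, so they are equal. Thus $K$ has spectral radius below $1$. Since
$\Lambda=K+b\kappa^T$, the matrix determinant lemma gives
\begin{equation}\label{series}
\sum_{j\ge0}\kappa^TK^jb\,\omega^{-j-1}
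=1-\frac{\prod_i(\omega-\Lambda_i)}{\chi(\omega)}.
\end{equation}
For a series in $\omega^{-1}$, let $\|\cdot\|_1$ be the sum of the absolute
values of its coefficients. This norm is submultiplicative. The series
$\phi=(1-a)/(\omega-a)$ satisfies $\|\phi\|_1=1$ and
$\|(1-\omega^{-1})\phi\|_1=2(1-a)$. When all $\Lambda_i=1$, the right side of
\eqref{series} is
\[
1-(1-\omega^{-1})(1-\phi)^{p-1}
=\omega^{-1}+(1-\omega^{-1})\phi\sum_{i=0}^{p-2}(1-\phi)^i.
\]
Its norm is at most $1+2^p(1-a)<2$. The norm of the right side of \eqref{series}
depends continuously on the $\Lambda_i$, so \eqref{gain} holds for distinct
$\Lambda_i>1$ close to $1$. Finally, take $\rho<1$ close enough to $1$ and put
$\nu_i=\rho\Lambda_i>1$.
\end{proof}

\begin{remark}
Morse index $n$ is impossible. The steps \eqref{inner} are proximal gradient
steps, with $\mu<2/(L+\lambda)$, on a majorant of $F$ that is tight at $x^k$.
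Hence $F(x^{k+1})\le F(x^k)$, and a smooth strict local maximum is never a trap.
\end{remark}

\section{Convergence analysis near a saddle point}

We now show that the range $\D<2$ in Theorem \ref{lower} cannot be enlarged. The
key fact is that, for small $\delta$, the counts take at most two values over
long stretches of iterations.

\begin{lemma}\label{slow}
Let $\hat x$ be regular, let $N,m^*\in\mathbb N$, and let $r\in(0,1)$ exceed all
multipliers that are below $1$. There is $\delta_0>0$ such that the following
holds for $0<\delta<\delta_0$. If a sequence generated by cDCA converges to
$\hat x$ without reaching it, then for all large $k,k'$,
\[
\|y^{k+1}\|\le r\|y^k\|
\]
and
\begin{equation}\label{sched}
m_k\ge m^*,\qquad|m_k-m_{k'}|\le1\quad\text{if }|k-k'|\le N.
\end{equation}
\end{lemma}

\begin{proof}
The constants below depend only on $A,B,L,\lambda$. We take $k$ so large that
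$y^k\ne0$ and the remainders $o(\|y\|)$ in Lemma \ref{lin} are at most
$\delta^2\|y\|$.

The matrices $J_m$ are invertible and converge to the invertible matrix $G$. So
$J_m$, $S_m$ and their inverses are uniformly bounded. By Lemma \ref{lin}, the
numbers $\|y^{k-1}\|$, $\|y^k\|$ and $\|\Delta^k\|$ are comparable. The test
\eqref{test} therefore gives
\begin{equation}\label{small}
\|Q^{m_k-1}y^k\|\le C\delta\|y^k\|.
\end{equation}
Hence $\|Q^{-1}\|^{1-m_k}\le C\delta$. So $m_k\ge m(\delta)$ for a number
$m(\delta)$ that tends to infinity as $\delta\to0$. In particular $m_k\ge m^*$.

By \eqref{small} and Lemma \ref{lin},
\[
y^{k+1}=Gy^k+O(\delta\|y^k\|),\qquad
\Delta^{k+1}=(I-Q)^{-1}y^k+O(\delta\|y^k\|).
\]
Lemma \ref{poin} provides a multiplier $\rho$ such that, for large $k$,
\begin{equation}\label{ray}
y^{k+1}=\rho y^k+O(\delta\|y^k\|),\qquad
\Delta^{k+1}=\rho\Delta^k+O(\delta\|y^k\|).
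\end{equation}
We have $\rho\ne1$ since $H$ is invertible. For small $\delta$, the case $\rho>1$
contradicts $y^k\to0$. So $\rho<1$, and $\|y^{k+1}\|\le r\|y^k\|$.

Define the test ratios
\[
T_k(j)=\frac{\|\Phi_j(x^k)-\Phi_{j-1}(x^k)\|}{\delta\|\Delta^k\|}
=\frac{\|Q^{j-1}y^k\|}{\delta\|\Delta^k\|}+O(\delta).
\]
The count $m_k$ is the least $j$ with $T_k(j)\le1$. The matrix $Q^{j-1}$ reduces
the error in the first formula of \eqref{ray} by the factor $q^{j-1}$. Hence,
uniformly in $j\ge m(\delta)$,
\[
T_{k+1}(j)=(1+O(\delta))T_k(j)+O(\delta+q^{m(\delta)}).
\]
The same relation holds with $k$ and $k+1$ exchanged. By \eqref{contr},
$T_k(m_k+1)\le q<1$. For small $\delta$, at most $N$ applications of the relation
give $T_{k'}(m_k+1)\le1$ whenever $|k-k'|\le N$. Thus $m_{k'}\le m_k+1$.
Exchanging $k$ and $k'$ proves \eqref{sched}.
\end{proof}

\begin{theorem}\label{upper}
Let $\hat x$ be a regular critical point with $\D\ge2$. There is $\delta_0>0$
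such that, for every $\delta\in(0,\delta_0)$:

\noindent{\rm(i)} the point $\hat x$ is avoided;

\noindent{\rm(ii)} if $h$ is differentiable on $\R^n$ and preimages of null sets
under each $\Phi_m$ are null, then the set of all $x^0\in\R^n$ from which cDCA
converges to $\hat x$, for some $x^{-1}$, is null. The assumption holds if $g=0$
and $f,h$ are real analytic.
\end{theorem}

\begin{proof}
Take $r$ as in Lemma \ref{slow}. Since $2r<\D$, we can choose $\D'\in(2r,\D)$ and
then $N$ with $2^{N+1}<(\D'/r)^N$. The matrix $R=G^T$ is self-adjoint and
positive definite for the inner product $x^TMx'$. Let $\varepsilon$ be given by
Lemma \ref{vol}. By Lemma \ref{lin}, there are an open ball $U$ about $\hat x$
and $m^*$ such that $\|D\Phi_m-R\|\le\varepsilon$ on $U$ for $m\ge m^*$. We
shrink $U$ so that $D\Phi_m$ is invertible on $U$ for every $m\ge1$. Let
$\delta_0$ be given by Lemma \ref{slow}.

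Let $Z$ be the set of $z^0\in U$ with the following property: for some integer
sequence $(m_k)$ satisfying \eqref{sched} for all $k,k'\ge0$, the points
$z^{k+1}=\Phi_{m_k}(z^k)$ stay in $U$ and satisfy $\|z^k-\hat x\|<r^k$. Note that
$\hat x\in Z$. Near $\hat x$ we have $\|x-\hat x\|\le C\|y(x)\|$. So Lemma
\ref{slow} shows that every cDCA sequence converging to $\hat x$ enters $Z$.

We claim that $Z$ is null. Given $m_k$, the next $N$ counts all lie in
$\{m_k-1,m_k\}$ or all lie in $\{m_k,m_k+1\}$. For fixed $m_0$ there are thus at
most $2^{(N+1)l}$ possible words $(m_0,\dots,m_{Nl})$. By Lemma \ref{vol}, the
part of $Z$ belonging to this $m_0$ has outer measure at most
\[
C\,2^{(N+1)l}(r/\D')^{Nl}\longrightarrow0\qquad(l\to\infty).
\]
There are countably many values of $m_0$, so the claim follows.

Each $\Phi_m$ is a local diffeomorphism on $U$, so preimages in $U$ of null sets
are null. There are only countably many finite words of counts. This proves (i),
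and the same argument on $\R^n$ proves (ii). In the analytic case,
$\det D\Phi_m$ is analytic and nonzero at $\hat x$. Hence $\Phi_m$ is a local
diffeomorphism outside a closed null set, which gives the assumption of (ii).
\end{proof}

\begin{corollary}
Fix $L,\lambda>0$ and $n\ge2$. Over all problems \eqref{DC}, consider the regular
critical points of positive Morse index that are traps for arbitrarily small
$\delta$. Their expansions fill exactly the interval $(1,2)$. The infimum of
$\lambda_{\min}(\nabla^2F)$ over these points is $-(L+\lambda)$, and it is not
attained.
\end{corollary}

\begin{proof}
Suppose $x^THx\le-(L+\lambda)$ for a unit vector $x$. Since
$M\preceq(L+\lambda)I$, we get $x^T(B+\lambda I)x=x^T(M-H)x\ge2x^TMx$. So some
multiplier is at least $2$, and $\D\ge2$. Both assertions now follow from
Theorems \ref{lower}(i) and \ref{upper}.
\end{proof}

A small change of the termination rule removes the threshold.

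\begin{theorem}\label{repair}
For $k\ge1$, let $m_k$ instead be the least $m\ge m_{k-1}$ that satisfies
\eqref{test}. Let $\hat x$ be a smooth critical point of positive Morse index at
which all $J_m$ are invertible. Then $\hat x$ is avoided for every $\delta>0$.
\end{theorem}

\begin{proof}
Let $x^k\to\hat x$. By Lemma \ref{lin},
$\|y^k\|\le C\|y^{k-1}\|\le C'\|\Delta^k\|$ for large $k$. The $j$th inner step
has length at most $q^{j-1}\|y^k\|$, so \eqref{test} holds once
$C'q^{j-1}\le\delta$. The nondecreasing sequence $(m_k)$ is therefore eventually
equal to a constant $m$. Since $S_m\succ0$ and $H$ has a negative eigenvalue,
$D\Phi_m(\hat x)=I-\mu S_mH$ has an eigenvalue above $1$. By Lemma \ref{csm}, the
sequence enters a null set that depends only on $m$. Take the union over $m$ and
conclude as in Theorem \ref{upper}(i).
\end{proof}

\begin{remark}
All $J_m$ are invertible in the examples of Section 3, so Theorem \ref{repair}
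applies to them. The convergence proofs in \cite[Section 4]{HDR} use inequality
\eqref{test} at the accepted count, but not the minimality of that count. They
therefore also cover the modified rule.
\end{remark}

\section{Examples}

\subsection{Quadratic problems on a ball}

Let $A,B\succeq0$ with $\|A\|=L$. Take $f(x)=\frac12x^TAx$ and
$h(x)=\frac12x^TBx$, and let $g$ be the indicator function of the closed unit
ball. The origin is a smooth critical point with Hessians $A,B$. The problem is
semialgebraic and level-bounded, and $\nabla h$ is Lipschitz continuous. So every
trap of Section 3 occurs in a problem that satisfies the assumptions of both
convergence theorems of \cite{HDR}.

\subsection{Least squares with the logarithmic regularizer}

One of the two families tested in \cite{HDR} is
\[
F(x)=\tfrac12\|Wx-z\|^2+\gamma\sum_{i=1}^n\log(1+|x_i|/\epsilon),
\]
with $f(x)=\frac12\|Wx-z\|^2$, $g(x)=\frac\gamma\epsilon\|x\|_1$ and $h=f+g-F$.
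It realizes all pairs $A,B\succ0$, up to an orthogonal change of variables, which
does not affect the local iteration. Indeed, we may assume
$B=\diag(\beta_i)$. Take $\gamma>\epsilon^2\max_i\beta_i$ and
\[
\hat x_i=\sqrt{\gamma/\beta_i}-\epsilon>0,\qquad W=A^{1/2},\qquad
z=W\hat x+W^{-1}\big(\sqrt{\gamma\beta_i}\big)_{i=1}^n.
\]
Then $g$ is affine near $\hat x$, $\nabla F(\hat x)=0$, $\nabla^2f=A$ and
$\nabla^2h(\hat x)=B$. Hence the traps of Theorems \ref{plane} and \ref{lower}(i)
occur in this family.

For instance, the values $\lambda=0.1L$ and $\delta=0.199$ used in \cite{HDR}
give $q=5/6$, $\pi_3=31/36$ and $\pi_4=61/216$. The proof of Theorem \ref{plane}
then works with $s_-=0.28$, $s_+=0.31$, $c=0.2$ and $\alpha=0.1$.

\section{Concluding Remarks}

When the inner loop of cDCA starts at the current iterate, tightening the
tolerance does not recover the saddle avoidance of LPM. Regular saddle points
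with expansion at least $2$ are avoided for small tolerances, and no smaller
constant has this property. Nondecreasing counts restore avoidance at all regular
saddle points.

Two questions remain open. First, we approach the constant $2$ only with Morse
index one, and the best constant for a prescribed higher index may be smaller.
Second, the experiments in \cite{HDR} start the inner loop at a multi-step
inertial point, which our theorems do not cover.

\end{document}
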